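# Introspection and the Limits of Belief Contraction in Dynamic Epistemic Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized product update (Belardinelli and Zhang, 2026) models belief contraction by adding arrows to a Kripke model, but it can destroy introspection. We show that this defect is not peculiar to that update. Consider any update that is defined on all K45 models (or all KD45 models), changes no facts, depends on finitely many atoms, and is invariant under total bisimulation. Suppose it keeps an agent introspective and turns $n$ worlds into $o(n^2)$ worlds. Then, on finite models, her new belief state is the actual world alone, a definable part of some agent's old belief state, or a definable part of the whole model. The definitions use only the atoms of the update, with converse modalities in the last case. The bound is sharp: $O(n^2)$ worlds suffice for an introspective contraction that keeps the old possibilities and adds the new ones.

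We also give an exact and decidable criterion for a generalized event model to preserve introspection, answering a question of Belardinelli and Zhang. Finally, we consider fact-preserving updates with finitely many events that are definable in first-order or monadic second-order logic. We determine which of them reduce to modal logic, respectively the $\mu$-calculus, with the universal modality. Over K, KD, K45 and KD45 models they are, up to bisimulation, the generalized product updates whose two event relations are labelled by programs. No form of perfect recall is assumed.

## 1 Introduction

In dynamic epistemic logic (DEL), an event changes what agents believe by transforming a Kripke model. Standard product update only removes possibilities, so it cannot make an agent give up a factual belief. Belardinelli and Zhang [2] recently proposed a remedy that needs no plausibility orders. Their generalized event models carry a second relation $Q^+$, which makes worlds accessible whether or not they were accessible before. The resulting logic GDEL has reduction axioms and contains a simple logic of contraction, HPAL.

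The proposal raises two questions. The first is singled out in [2, §8]. A generalized update can leave an introspective agent unsure of what she believes. Which event models avoid this, and could some other update on Kripke models do better? The second is whether $Q^+$ is the right addition to DEL. Once an update may create arrows, it could attach them to predecessors, to neighbours of neighbours, and so on. Which such operations have reduction axioms?

We answer both questions for updates that change no facts and depend on finitely many atoms. Theorem 3.2 concerns updates on all K45 or all KD45 models that are invariant under total bisimulation and have subquadratic growth. They need not be definable in any language. If such an update preserves an agent's introspection, then on finite models it can do only three things to her: reveal the actual world, refine her own or another agent's belief state, or reset her belief state to a set described by the update's atoms. This covers finite event models with any bisimulation-invariant preconditions. Quadratic growth is enough to escape the theorem (Proposition 3.4). For GDEL itself, Theorem 4.1 gives an exact criterion for preserving introspection.

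Theorem 5.2 addresses the second question, for first-order and monadic second-order definable updates with finitely many events. It shows that reducibility forces the two-part shape of generalized product update, once its relations may be labelled by programs. Up to bisimulation, every arrow either follows old arrows forward from the current world, or is added regardless of where the current world lies.

**Related literature.** Our notion of update is a variant of the standard updates of Baltag, Moss and Solecki [1]. Classical conflicts between introspection and belief change [9] come from applying revision postulates to modal sentences. Theorem 3.2 assumes no such postulates and constrains factual beliefs. Thielscher and Son [17] study revision on a single Kripke model. Their full-meet operator falls back on total ignorance when the input contradicts the agent's beliefs, in the spirit of our third case.

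The closest representation theorem for product update that we know of [5] assumes perfect recall, which contraction violates. Programs are used to define updates in [4, 11]; what is new here is the converse result. The safety theorems of van Benthem [3] and Hollenberg [12] characterize single relations that are safe for bisimulation, whereas we assume invariance only of the final outcome. Colcombet and Löding [7] characterize bisimilarity-preserving monadic second-order transductions of deterministic graphs, a setting with no counterpart of $Q^+$.

Our proofs use locality as in Otto [15], the theorem of Janin and Walukiewicz [13], and agent-alternating paths as in [8]. Tracking where an output world comes from follows the origin semantics of transducers [6]. The two longer proofs are given in full in the Appendix.

## 2 The generalized DEL framework

Let $At$ be a countably infinite set of atoms and $Ag$ a finite non-empty set of agents. The language $\mathcal L$ has the Boolean connectives and the modalities $B_a$, with duals $\widetilde B_a$. The language $\mathcal L^\forall$ adds the universal modality $\forall$, with dual $\exists$, and $\mathcal L^\forall_\mu$ further adds least fixed points.

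Kripke models are written $\mathcal M=(W,R,V)$. Throughout, $\mathfrak C$ is one of the classes K, KD, K45 and KD45. These consist of all models, the serial ones, the transitive Euclidean ones, and the serial transitive Euclidean ones. A bisimulation is *total* if it relates every world of either model to some world of the other. Total bisimulations preserve $\mathcal L^\forall_\mu$.

A *generalized event model* [2] is a tuple $\mathcal E=(E,Q,Q^+,pre)$, where $E$ is finite and $Q_a,Q_a^+\subseteq E\times E$. By the reduction axioms of [2], we may take preconditions in $\mathcal L^\forall$. The worlds of $\mathcal M\otimes\mathcal E$ are the pairs $(w,e)$ with $\mathcal M,w\vDash pre(e)$. Each inherits the valuation of $w$, and

$$(v,f)\in R_a^{\mathcal E}(w,e)\quad\text{iff}\quad f\in Q_a^+(e),\ \text{ or }\ v\in R_a(w)\text{ and }f\in Q_a(e).$$

The HPAL contraction on $\varphi$ is a special case. It sets $R_a^{\div\varphi}(w)=R_a(w)\cup[\![\neg\varphi]\!]$ if $w$ satisfies $B_a\varphi$, and $R_a^{\div\varphi}(w)=R_a(w)$ otherwise.

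**Definition 2.1 (Update).** An *update* $U$ over $\mathfrak C$ has a finite *vocabulary* $P\subseteq At$. To each $\mathcal M\in\mathfrak C$ it assigns a possibly empty set $W^U$, relations $R^U_a$ on it, an *origin* map $o:W^U\to W$, and a set of *designated* worlds. These data depend only on the $P$-reduct of $\mathcal M$. The model $U(\mathcal M)$ gives each world $s$ the valuation of $o(s)$. For $\varphi\in\mathcal L$,

$$\mathcal M,w\vDash\langle U\rangle\varphi\quad\text{iff}\quad U(\mathcal M),s\vDash\varphi\text{ for some designated }s\text{ with }o(s)=w.$$

A world of $U(\mathcal M)$ is *live* if it is reachable from a designated world in zero or more steps. The *belief state* of $a$ at $s$ is $O_a(s)=o[R_a^U(s)]\subseteq W$. It determines her factual beliefs after the update.

**Definition 2.2.** Let $U$ be an update over $\mathfrak C$.

- $U$ is *invariant* if, for all $\varphi\in\mathcal L$, the truth of $\langle U\rangle\varphi$ is preserved by total bisimulations between models in $\mathfrak C$.
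- $U$ *preserves $a$'s introspection* if, for all $\mathcal M\in\mathfrak C$ and $\psi\in\mathcal L$, both $B_a\psi\to B_aB_a\psi$ and $\neg B_a\psi\to B_a\neg B_a\psi$ hold at all live worlds of $U(\mathcal M)$.
- The *growth* of $U$ is $G(n)=\sup\{|W^U|:\mathcal M\in\mathfrak C,\ |W|\le n\}$. The update is *subquadratic* if $G(n)/n^2\to0$.

Invariance is necessary for having reduction axioms into $\mathcal L^\forall$ or $\mathcal L^\forall_\mu$. A generalized event model with a set of designated events is an invariant update, and its growth is at most $|E|\cdot n$.

## 3 Introspective contraction

We use a variant of an example from [2, §7].

**Example 3.1.** Alice ($a$) has true beliefs about whether her door is open ($p$) and about some unrelated matters $q_1,\dots,q_k$. Clark has no opinion on any of these. The worlds are the valuations of these atoms, Alice's relation is the identity, and every other agent's relation is universal. At the actual world $w$ the door is closed and every $q_i$ is true. Bob now says that the door might be open.

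HPAL gives Alice the belief state $\{w\}\cup[\![p]\!]$. She suspends judgment on $p$ and retains each conditional $\neg p\to q_i$. But she loses introspection, since at the added worlds she believes $p$. One would like to repair this without changing her factual beliefs. The next theorem shows that no finite event model can do so without mentioning the $q_i$.

**Theorem 3.2.** *Let $\mathfrak C$ be K45 or KD45. Let $U$ be an invariant, subquadratic update over $\mathfrak C$, with vocabulary $P$, that preserves $a$'s introspection. Let $\mathcal M\in\mathfrak C$ be finite and let $s$ be a live world of $U(\mathcal M)$ with origin $w$. Then one of the following holds.*

1. *(Revelation) $O_a(s)=\{w\}$.*
2. *(Refinement) $O_a(s)=R_b(w)\cap[\![\chi]\!]$ for some agent $b$ and some $\chi\in\mathcal L$ with atoms in $P$.*
3. *(Reset) $O_a(s)=[\![\chi]\!]$ for some formula $\chi$ with atoms in $P$, in the extension of $\mathcal L$ by converse modalities.*

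*Proof sketch.* Unravel $\mathcal M$ into a forest in which every node has infinitely many copies. Suppose the belief state at a node $x$ distinguishes between copies that are interchangeable as seen from $x$. Then some model with $O(m)$ worlds has $m$ belief states over a single world, and cloning that world forces quadratic growth. So the belief state is homogeneous as seen from $x$. By introspection it is also homogeneous as seen from each of its members. Such a set is either spread over the whole forest or confined to one node or one cluster of siblings. ∎

The formula $\chi$ may depend on $\mathcal M$ and $s$. The force of the theorem lies in the atoms outside $P$, which $\chi$ cannot mention. If there is only one agent, case 2 loses no factual belief. So an agent who gives up even one such belief is either told the actual world or reset.

**Corollary 3.3.** *Let $U$ be as in Theorem 3.2, and apply it to Example 3.1 with $q_1,\dots,q_k\notin P$. At any live world where Alice believes neither $p$ nor $\neg p$, her belief state is all of $W$.*

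*Proof.* Her belief state has at least two members. This excludes case 1, and case 2 with $b=a$. In the remaining cases it is the extension of a formula with atoms in $P$. Flipping any $q_i$ is an automorphism of the $P$-reduct, so the belief state is closed under these flips. It contains a $p$-world and a $\neg p$-world, so it is $W$. ∎

### 3.1 The bound is sharp

**Proposition 3.4.** *Let $\mathfrak C$ be K45 or KD45 and let $\varphi\in\mathcal L^\forall$. There is an invariant update $U$ with the following properties. Its vocabulary is the set of atoms of $\varphi$, it maps $\mathfrak C$ into $\mathfrak C$, and $G(n)\le n+|Ag|\,n^2$. Each $w$ is the origin of exactly one designated world $s$, and $O_a(s)=R_a^{\div\varphi}(w)$ for every agent $a$.*

*Proof.* Let $C_a(u)=\{(a,u,v):v\in R_a^{\div\varphi}(u)\}$. The worlds of $U(\mathcal M)$ are the members of $W$, which are designated and are their own origins, together with the triples in the sets $C_a(u)$. The origin of $(a,u,v)$ is $v$. Put

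$$R_b^U(w)=C_b(w),\qquad R_b^U(a,u,v)=\begin{cases}C_a(u)&\text{if }b=a,\\ C_b(v)&\text{otherwise.}\end{cases}$$

Every member of $C_b(u)$ has $C_b(u)$ as its set of $b$-successors. So the relations are transitive and Euclidean, and they are serial if those of $\mathcal M$ are.

A total bisimulation $Z$ preserves $\varphi$ and $B_a\varphi$, so it is also a bisimulation for the relations $R_a^{\div\varphi}$. Extend it by relating $(a,u,v)$ to $(a,u',v')$ whenever $uZu'$ and $vZv'$. The result is a bisimulation between the updated models, so $U$ is invariant. The remaining claims are immediate. ∎

In Example 3.1, with $k\ge1$ and $\varphi=\neg p$, this update violates the conclusion of Corollary 3.3. Its extra worlds let each new possibility remember the belief state to which it was added.

## 4 Closure properties of generalized DEL

For generalized event models we can say exactly when introspection is preserved. Fix $\mathcal E$ and an agent $a$. Write $Q^-_a(e)=Q_a(e)\setminus Q^+_a(e)$, write $\triangle$ for symmetric difference, and let

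$$old(e)=\bigvee_{g\in Q_a^-(e)}\widetilde B_a\,pre(g),\qquad new(e)=\bigvee_{g\in Q_a^+(e)}\exists\,pre(g).$$

**Theorem 4.1.** *Let $\mathfrak C$ be K45 or KD45. The relation $R_a^{\mathcal E}$ is transitive and Euclidean for every $\mathcal M\in\mathfrak C$ iff the following formulas are valid on $\mathfrak C$ for every $e\in E$.*

*(C1)* $\ pre(e)\to\neg(old(e)\wedge new(e))$.

*(C2) For each $f\in Q_a^+(e)$:*
$$\exists\,pre(e)\wedge pre(f)\ \to\ \neg old(f)\wedge\bigwedge_{g\in Q_a^+(e)\triangle Q_a^+(f)}\neg\exists\,pre(g).$$

*(C3) For each $f\in Q_a^-(e)$:*
$$pre(e)\wedge\widetilde B_a\,pre(f)\ \to\ \neg new(f)\wedge\bigwedge_{g\in Q_a^-(e)\triangle Q_a^-(f)}\neg\widetilde B_a\,pre(g).$$

*Proof.* The set $R_a^{\mathcal E}(w,e)$ is the disjoint union of two sets of worlds of $\mathcal M\otimes\mathcal E$:

$$New(e)=\{(v,g):g\in Q_a^+(e)\},\qquad Old(w,e)=\{(v,g):g\in Q_a^-(e),\ v\in R_a(w)\}.$$

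Since $v\in R_a(w)$ implies $R_a(v)=R_a(w)$, the conditions say the following of every world $(w,e)$.

1. One of $Old(w,e)$ and $New(e)$ is empty.
2. If $(v,f)\in New(e)$, then $Old(v,f)=\emptyset$ and $New(f)=New(e)$.
3. If $(v,f)\in Old(w,e)$, then $New(f)=\emptyset$ and $Old(v,f)=Old(w,e)$.

Together these imply that every world has the same $a$-successors as each of its $a$-successors. That property is equivalent to transitivity and Euclideanness.

Conversely, assume the property for all models in $\mathfrak C$, and pass from $\mathcal M$ to the disjoint union of two copies of $\mathcal M$. This does not affect the preconditions. A successor of $(w,e)$ now lies in $New(e)$ iff its mirror image in the other copy is also a successor. So two worlds with the same successors have the same $New$ part and the same $Old$ part.

If $(v,f)\in New(e)$, we may take $v$ in the copy that does not contain $w$. Then $Old(w,e)$ and $Old(v,f)$ are equal and lie in different copies, so both are empty. This gives 1 and 2. If $(v,f)\in Old(w,e)$, then $New(e)=\emptyset$ by 1, and 3 follows. ∎

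Validity of $\mathcal L^\forall$-formulas on these classes is decidable by filtration, so the criterion is decidable. It holds, for instance, if for every $e$ one of $Q_a(e)$ and $Q_a^+(e)$ is empty, and both sets are unchanged on passing from $e$ to any event in their union. Condition (C1) is the form that Theorem 3.2 takes in GDEL: wherever $Q^+$ contributes a possibility, it contributes all of them.

## 5 Definable updates

We now drop the requirement of introspection and ask which updates have reduction axioms.

An update is *FO-definable* (*MSO-definable*) if it is given by a finite set $E$ of events, a set $E_0\subseteq E$, and first-order (monadic second-order) formulas $\delta_e(x)$ and $\rho^a_{ef}(x,y)$. The formulas may use equality, the relations $R_b$ and the atoms in $P$. The worlds are the pairs $(w,e)$ such that $\delta_e(w)$ holds. Such a pair has origin $w$ and is designated if $e\in E_0$. There is an $a$-arrow from $(w,e)$ to $(v,f)$ iff $\rho^a_{ef}(w,v)$ holds.

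Two updates are *equivalent* if, for every $\mathcal M\in\mathfrak C$, each designated world of either output is bisimilar to a designated world of the other with the same origin.

*Programs* are built from agents $b$ and tests $\chi?$ by composition, union and star. They denote relations $[\![\pi]\!]$ in the usual way, with $[\![b]\!]=R_b$.

**Definition 5.1 (Programmed event model).** A *programmed event model* is a tuple $\mathcal E=(E,Q,Q^+,pre,E_0)$ with $E$ finite and $E_0\subseteq E$ designated, in which each $Q_a(e,f)$ and each $Q_a^+(e,f)$ is a program. Its product update has the usual worlds, and

$$(v,f)\in R_a^{\mathcal E}(w,e)\quad\text{iff}\quad (u,v)\in[\![Q_a^+(e,f)]\!]\text{ for some }u\in W,\ \text{ or }\ (w,v)\in[\![Q_a(e,f)]\!].$$

It is *modal* if its programs contain no star and its tests and preconditions are in $\mathcal L^\forall$. It is *regular* if its tests and preconditions are in $\mathcal L^\forall_\mu$.

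Generalized event models are the modal ones in which every $Q_a(e,f)$ is $a$ or $\bot?$ and every $Q_a^+(e,f)$ is $\top?$ or $\bot?$. By the standard translation, modal programmed event models are FO-definable and regular ones are MSO-definable.

**Theorem 5.2.** *Let $\mathfrak C$ be K, KD, K45 or KD45, and let $U$ be an FO-definable (respectively MSO-definable) update over $\mathfrak C$. The following are equivalent.*

1. *For every $\varphi\in\mathcal L$, the formula $\langle U\rangle\varphi$ is equivalent on $\mathfrak C$ to a formula of $\mathcal L^\forall$ (respectively $\mathcal L_\mu^\forall$).*
2. *$U$ is invariant.*
3. *$U$ is equivalent to a modal (respectively regular) programmed event model.*

*Proof sketch.* That 1 implies 2 is immediate. That 3 implies 1 follows from the usual atomic and Boolean reduction axioms together with

$$[\mathcal E,e]B_a\varphi\leftrightarrow\Big(pre(e)\to\bigwedge_{f\in E}\big([Q_a(e,f)][\mathcal E,f]\varphi\ \wedge\ \forall[Q_a^+(e,f)][\mathcal E,f]\varphi\big)\Big).$$

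This is a direct transcription of Definition 5.1. The program modalities can then be eliminated in the respective static language.

For the step from 2 to 3, we apply $U$ to an unravelled forest. The key lemma says that any arrow running backwards or sideways in a tree is redundant, because an arrow into another tree leads to a bisimilar world. The remaining arrows are governed by finitely many states, which we add to the events. ∎

Thus, whenever a definable update can be reduced at all, it can be reduced by axioms of the same shape as those of GDEL. Three remarks locate the result.

First, programs are needed. The update that replaces $R_a$ by $R_b$ is not equivalent to a generalized event model. Such a model can reach a world of $R_b(w)\setminus R_a(w)$ only through $Q^+$. In two disjoint copies of $\mathcal M$ it then also reaches the mirror image of that world, which an atom outside the vocabulary can detect.

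Second, the defining formulas of an invariant update need not be safe for bisimulation. Take a generalized event model with $f\in Q_a^+(e)$. Add a duplicate $f'$ of $f$, and add $a$-arrows from $(w,e)$ to $(u,f')$ whenever $w\in R_a(u)$. These arrows run backwards, yet the update is equivalent to the original one.

Third, definability cannot be dropped. Work over K with one agent and fix $A\subseteq\mathbb N$. Let $U_A(\mathcal M)$ consist of two copies of $\mathcal M$, with a loop added to every dead end of the second. Designate the second copy of $w$ if, for some $n\in A$, all maximal paths from $w$ have length $n$. Otherwise designate the first. For a formula of modal depth $d$ only the lengths $n\le d$ matter, so $U_A$ satisfies condition 1. But the $U_A$ are pairwise inequivalent, and there are only countably many programmed event models up to isomorphism.

## 6 Conclusion and future work

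On plain Kripke models, and among invariant fact-preserving updates of finite vocabulary, a contraction that keeps an introspective agent's old possibilities and adds the new ones requires quadratic growth. Without introspection, generalized product update with programs captures all invariant FO- and MSO-definable updates with finitely many events.

Several questions remain. Theorem 5.2 does not cover updates whose worlds are tuples of old worlds, such as that of Proposition 3.4. Our proofs also use infinitely many atoms and invariance on infinite models, and we have not tried to remove these assumptions. Finally, Theorem 3.2 is specific to belief. If only S5 inputs are allowed, replacing $R_a$ by $(R_a\cup R_b)^*$ is invariant, linear and introspective, and it falls under none of the three cases. It would be interesting to have the corresponding classification for knowledge.

## A Proofs

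### A.1 Covers and unravellings

Fix an invariant update $U$ over $\mathfrak C$ with vocabulary $P$. Atoms outside $P$ are *fresh*. We treat models as $P$-reducts and interpret fresh atoms as needed. All four classes are closed under bounded morphic images.

A *cover* is a surjective bounded morphism $h:\mathcal N\to\mathcal M$ between models in $\mathfrak C$. If fresh atoms are interpreted in $\mathcal M$ and pulled back along $h$, then $h$ is a total bisimulation. Hence

$$\mathcal N,x\vDash\langle U\rangle\varphi\quad\text{iff}\quad\mathcal M,h(x)\vDash\langle U\rangle\varphi.\tag{1}$$

We speak of the *introspective case* when $\mathfrak C$ is K45 or KD45. The *unravelling* $\mathcal M^\omega$ has as its *nodes* the sequences

$$x=(w_0,n_0)\,a_1\,(w_1,n_1)\cdots a_k\,(w_k,n_k)$$

with $k\ge0$, $n_i\in\mathbb N$ and $w_i\in R_{a_i}(w_{i-1})$. In the introspective case we also require $a_i\ne a_{i+1}$. The node $x$ has *depth* $k$ and *last world* $\lambda(x)=w_k$, whose valuation it inherits. If $k\geq1$, its *incoming agent* is $a_k$.

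The nodes form a forest. *Siblings* are nodes with the same parent and the same incoming agent. The $a$-successors of $x$ are its children with incoming agent $a$. There is one exception: in the introspective case, the $a_k$-successors of $x$ are $x$ and its siblings. Then $\mathcal M^\omega\in\mathfrak C$, and $\lambda$ is a cover.

A node is *below* $x$ if it is reachable from $x$ in zero or more steps. So the nodes below $x$ are those in its subtree and, in the introspective case, those in the subtrees of its siblings.

Changing $n_k$ gives infinitely many *copies* of $x$ and of its subtree. Exchanging the subtrees of two copies is an automorphism that commutes with $\lambda$.

### A.2 Proof of Theorem 3.2

Assume the hypotheses of the theorem. An *outcome* in a model $\mathcal M$ is a pair $(o(s),O_a(s))$ with $s$ a live world of $U(\mathcal M)$.

**Lemma A.1.**

1. *If $(w,O)$ is an outcome and $v\in O$, then $(v,O)$ is an outcome.*
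2. *If $h:\mathcal N\to\mathcal M$ is a cover and $\mathcal M$ is finite, the outcomes in $\mathcal M$ are exactly the pairs $(h(x),h[O])$ with $(x,O)$ an outcome in $\mathcal N$.*
3. *In a model with $n$ worlds, at most $G(2n)/n$ outcomes have a given first component.*

*Proof.* (1) Let $s$ witness $(w,O)$ and let $t\in R^U_a(s)$ have origin $v$. For any world $u$, make a fresh atom $q$ true exactly at $u$. The two introspection axioms for $\neg q$ at $s$ give $u\in O_a(s)$ iff $u\in O_a(t)$.

(2) Name each world $u$ of $\mathcal M$ by a fresh atom $q_u$, and pull the names back to $\mathcal N$. The pair $(w,O)$ is an outcome in $\mathcal M$ iff, for some agents $b_1,\dots,b_k$ with $k\ge0$, the formula

$$\langle U\rangle\widetilde B_{b_1}\cdots\widetilde B_{b_k}\Big(q_w\wedge\bigwedge_{u\in O}\widetilde B_aq_u\wedge\bigwedge_{u\notin O}\neg\widetilde B_aq_u\Big)$$

is true somewhere in $\mathcal M$. Some such formula is true somewhere in $\mathcal N$ iff $(w,O)$ is the image of an outcome in $\mathcal N$. Now apply equation (1).

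(3) Suppose $k$ outcomes have first component $w$. Form $\mathcal M'$ by replacing $w$ with $n$ clones and pulling back all relations along the collapsing map $h$. Then $\mathcal M'\in\mathfrak C$ has fewer than $2n$ worlds, and $h$ is a cover.

By part 2, each of the $k$ outcomes lifts to an outcome at some clone. Permutations of the clones are covers of $\mathcal M'$ by itself that commute with $h$. So, again by part 2, each of the $k$ outcomes lifts to an outcome at every clone. Distinct outcomes have distinct witnesses, so $kn\le G(2n)$. ∎

Now let $\mathcal M$ be finite and $\mathcal N=\mathcal M^\omega$. A sequence of nodes $y_0,y_1,\dots$ is *symmetric* if it arises as follows. There are distinct roots, or distinct siblings, with subtrees $T_0,T_1,\dots$. Each $y_i$ lies in $T_i$, and there are isomorphisms $T_0\to T_i$ sending $y_0$ to $y_i$. Every permutation $\pi$ of the indices then induces an automorphism $\sigma_\pi$ of $\mathcal N$ that sends $y_i$ to $y_{\pi(i)}$ and fixes all nodes outside the $T_i$.

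**Lemma A.2 (Homogeneity).** *Let $(x,O)$ be an outcome in $\mathcal N$ and let $y_0,y_1,\dots$ be symmetric. Suppose that $x$ lies outside all the $T_i$, or that no $y_i$ is below $x$. Then $O$ contains all the $y_i$ or none of them.*

*Proof.* Otherwise we may assume $y_0\in O$ and $y_1\notin O$. Let $d$ be the common depth of the $y_i$. For $m\ge2$, mark $y_0,\dots,y_{m-1}$ with $m$ different fresh atoms. Let $g:\mathcal N\to\mathcal N_m$ be the quotient by the largest bisimulation that respects $P$ and the marks.

We first bound the size $n$ of $\mathcal N_m$. Nodes with no marked node below them fall into at most $|W|$ classes. Let $A$ consist of the marked nodes and their ancestors, so that $|A|\le(d+1)m$. A node with a marked node below it is in $A$ or is a sibling of a node in $A$. Two siblings outside $A$ with the same last world are exchanged by an automorphism that respects the marks. Hence

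$$m\le n\le|W|+(d+1)(1+|W|)m\le cm,$$

with $c$ independent of $m$.

Let $\pi$ be a permutation of $\{0,\dots,m-1\}$. Then $g\sigma_\pi$ is a cover, so $(g\sigma_\pi(x),g\sigma_\pi[O])$ is an outcome in $\mathcal N_m$. Its first component is $g(x)$. Indeed, either $\sigma_\pi$ fixes $x$, or $x$ and $\sigma_\pi(x)$ are bisimilar and have no marked node below them.

Each marked node is alone in its class, so $g\sigma_\pi[O]$ contains $g(y_{\pi(i)})$ iff $y_i\in O$. The set $\{i<m:y_i\in O\}$ is non-empty and proper, so it has at least $m$ images under permutations. Thus at least $m$ outcomes have first component $g(x)$. Lemma A.1(3) gives $G(2n)\ge mn\ge n^2/c$ for arbitrarily large $n$. This contradicts subquadratic growth. ∎

We need one more observation. Since $\mathcal M$ is finite, the children of a node with a given incoming agent and a given bisimilarity class of last worlds form an empty or countably infinite set. So two roots, or two siblings, with bisimilar last worlds have isomorphic subtrees. The isomorphism is built level by level. It can be chosen to send any given finite path from the top node to any other that has the same agents and bisimilar last worlds at corresponding positions.

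*Proof of Theorem 3.2.* Let $O=O_a(s)$. If $O$ is empty, case 2 holds with $\chi=\bot$. Otherwise use Lemma A.1(2) to lift $(w,O)$ to an outcome $(x,\widetilde O)$ in $\mathcal N$. By Lemma A.1(1), the pair $(z,\widetilde O)$ is an outcome for every $z\in\widetilde O\cup\{x\}$. Call these nodes $z$ the *viewpoints*.

*Case I: $\widetilde O$ meets infinitely many trees.* We show that $O$ is closed under two-way bisimilarity, that is, bisimilarity for $P$, the relations $R_b$ and their converses. Since $\mathcal M$ is finite, case 3 then follows by the Hennessy–Milner theorem.

Let $y_0\in\widetilde O$ and let $v'$ be two-way bisimilar to $\lambda(y_0)$. Following the sequence $y_0$ backwards, we find a path in $\mathcal M$ that ends in $v'$, has the same agents, and has bisimilar worlds at corresponding positions. This path gives a node $y_1$ with $\lambda(y_1)=v'$, which we choose in a different tree from $y_0$. By the observation, some isomorphism between the two trees sends $y_0$ to $y_1$.

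Pick a viewpoint $z$ outside both trees. Extend $y_0,y_1$ to a symmetric sequence, using copies of the first tree that do not contain $z$. Lemma A.2 gives $y_1\in\widetilde O$, so $v'\in O$.

*Case II: $\widetilde O$ meets finitely many trees.* Then every $y\in\widetilde O$ is below every viewpoint $z$. Otherwise, take $y$ together with its counterparts in infinitely many copies of its tree that do not contain $z$. None of these nodes is below $z$, so Lemma A.2 would put them all in $\widetilde O$.

In particular, the members of $\widetilde O$ are below one another. Depth never decreases along an arrow, so any two distinct members are siblings.

Next, no $y\in\widetilde O$ is a proper descendant of a node $z_1\ne x$ that is a child or sibling of $x$. If it were, consider the subtrees of the copies of $z_1$ other than $x$. They do not contain $x$, so Lemma A.2 would put the counterparts of $y$ in all of them into $\widetilde O$. These counterparts are not siblings, a contradiction.

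All members of $\widetilde O$ are below $x$. So either $\widetilde O=\{x\}$, which gives case 1, or $\widetilde O\neq\{x\}$ and $\widetilde O\subseteq R_b(x)$ for some agent $b$.

In the second situation $O\subseteq R_b(w)$. Let $y_0\in\widetilde O$, and let $v'\in R_b(w)$ be bisimilar to $\lambda(y_0)$. Choose a viewpoint $z\ne y_0$, and a sibling $y_1$ of $y_0$, different from $y_0$ and $z$, with $\lambda(y_1)=v'$. Extend $y_0,y_1$ to a symmetric sequence by copies of $y_0$ other than $z$. The node $z$ is the parent or a sibling of these nodes, so it lies outside their subtrees. Lemma A.2 gives $v'\in O$.

Hence $O$ is the intersection of $R_b(w)$ with a union of bisimilarity classes. Since $\mathcal M$ is finite, case 2 holds. ∎

### A.3 Proof of Theorem 5.2

It remains to show that 2 implies 3. Let $U$ be invariant and definable, with event set $E$. Models may now have any cardinality.

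Let $h:\mathcal N\to\mathcal M$ be a cover. A world $(x,e)$ of $U(\mathcal N)$ *lies over* $h(x)$, and a world $(w,e)$ of $U(\mathcal M)$ lies over $w$. Let $\simeq_h$ be the largest bisimulation on the disjoint union of $U(\mathcal N)$ and $U(\mathcal M)$ that relates only worlds lying over the same world of $\mathcal M$. It is an equivalence relation.

**Lemma A.3 (Origins).** *For every world $x$ of $\mathcal N$, the designated worlds with origin $x$ and those with origin $h(x)$ represent the same $\simeq_h$-classes. Consequently, every live world of $U(\mathcal N)$ is $\simeq_h$-related to a world of $U(\mathcal M)$.*

*Proof.* A *probe* is a formula of $\mathcal L$ together with an interpretation of its fresh atoms in $\mathcal M$. It is evaluated in $U(\mathcal M)$ and, by pulling back, in $U(\mathcal N)$. Since fresh atoms can be renamed apart, probes are closed under the Boolean connectives and the $\widetilde B_a$. Write $s\equiv t$ if $s$ and $t$ satisfy the same probes.

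For each $w\in W$, a single fresh atom gives a probe $\nu_w$ that is true exactly at the worlds lying over $w$. At most $|E|$ worlds of $U(\mathcal M)$ lie over $w$. So for each world $t$ of $U(\mathcal M)$ there is a probe $\chi_t$ that defines the $\equiv$-class of $t$ within $U(\mathcal M)$.

Call sets $A\subseteq U(\mathcal N)$ and $B\subseteq U(\mathcal M)$ *matched* if every probe that is satisfied in one is satisfied in the other. We claim that matched sets represent the same $\equiv$-classes.

Let $s\in A$ lie over $w$, and suppose it is equivalent to no member of $B$. Conjoin $\nu_w$ with probes that separate $s$ from the finitely many members of $B$ over $w$. The result is satisfied in $A$ but not in $B$, a contradiction. Conversely, let $t\in B$. Some $s\in A$ satisfies $\chi_t$, and we have just seen that $s\equiv t'$ for some $t'\in B$. Then $t'$ satisfies $\chi_t$, so $s\equiv t$. This proves the claim.

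If $s\equiv t$, with $s$ in $U(\mathcal N)$ and $t$ in $U(\mathcal M)$, then their sets of $a$-successors are matched. So $\equiv$ is a bisimulation between the two models, and it is contained in $\simeq_h$. By equation (1), the two sets of designated worlds in the statement are matched. ∎

From now on let $\mathcal N=\mathcal M^\omega$, and write $\simeq$ for $\simeq_\lambda$. Since $U$ is definable, an automorphism of $\mathcal N$ that commutes with $\lambda$ induces an automorphism of $U(\mathcal N)$. It preserves liveness and fixes every $\simeq$-class.

**Lemma A.4 (Absorption).** *Let $s=(x,e)$ be live and let $t=(y,f)\in R^U_a(s)$, with $y$ not below $x$. Then $t\simeq t'$ for some $t'\in R^U_a(s)$ whose origin is not in the tree of $x$.*

*Proof.* We may assume that $y$ lies in the tree $T_0$ of $x$. Let $k=|E|$ and let $T_1,\dots,T_k$ be further copies of $T_0$. Let $\sigma_i$ exchange $T_0$ and $T_i$, with $\sigma_0$ the identity.

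Form a quotient $g:\mathcal N\to\mathcal N'$ by identifying $\sigma_0(z),\dots,\sigma_k(z)$ for each $z$ below $x$. The nodes below $x$ form a generated submodel, so this identification is a bisimulation. Hence $g$ is a cover, and $\lambda$ factors through it.

The $k+1$ live worlds $\sigma_i(s)$ all lie over $g(x)$. At most $k$ worlds of $U(\mathcal N')$ do so. By Lemma A.3, there are $i\ne j$ with $\sigma_i(s)\simeq_g\sigma_j(s)$. So $\sigma_i(s)$ has an $a$-successor $t''$ with $t''\simeq_g\sigma_j(t)$. Since $\lambda$ factors through $g$, we get $t''\simeq\sigma_j(t)\simeq t$.

As $y$ is not below $x$, the node $\sigma_j(y)$ is identified with no other. So the origin of $t''$ is $\sigma_j(y)\in T_j$. Put $t'=\sigma_i(t'')$. Then $t'\in R_a^U(s)$ and $t'\simeq t$. Its origin lies in $\sigma_i[T_j]$, which differs from $T_0$ because $j\ne i$. ∎

A *colouring* $c$ assigns one of finitely many colours to every world of every model in $\mathfrak C$. Each colour must be defined by a formula with atoms in $P$, taken from $\mathcal L^\forall$ in the FO case and from $\mathcal L^\forall_\mu$ in the MSO case. We identify a colour with its defining formula. The *trace* of a node $x$, written as in A.1, is the word

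$$tr(x)=(*,c(w_0))\,(a_1,c(w_1))\cdots(a_k,c(w_k)).$$

If $y$ is below $x$, there is a unique shortest path from $x$ to $y$. It goes straight down, possibly after one step to a sibling. Let $tr(x,y)$ be the word that records, for each step, its agent and the colour of its target. This word is empty if $y=x$.

**Lemma A.5 (Finite states).** *There are a colouring, a congruence $\approx$ of finite index on words, and a state $st(x)$ for each node $x$, such that the following hold uniformly in $\mathcal M$.*

1. *The class of $tr(x)$ determines $st(x)$. In turn, $st(x)$ determines the colour of $\lambda(x)$ and which $\delta_e$ hold at $x$.*
2. *If $y$ is below $x$, then $st(x)$ and the class of $tr(x,y)$ determine $st(y)$ and which $\rho^a_{ef}(x,y)$ hold.*
3. *If $x$ and $y$ lie in different trees, then $st(x)$ and $st(y)$ determine which $\rho^a_{ef}(x,y)$ hold.*
4. *In the FO case there is a number $\ell$ with two properties. If $y$ is below $x$ and $|tr(x,y)|>\ell$, the $\rho^a_{ef}(x,y)$ are determined by the same rule as in 3. And every node has the same last world and state as some node whose trace has length at most $\ell$.*

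*Proof.* The relations of $\mathcal N$ are first-order definable from the child relations of the forest. We rewrite the $\delta_e$ and $\rho^a_{ef}$ in that signature and measure distance in the forest.

*The FO case.* We use Gaifman's theorem [10]. For some $r\ge1$, each of our formulas is a Boolean combination of two kinds of formulas. The first kind speaks only about the union of the $r$-balls around the free variables. The second kind says that there are several points, pairwise far apart, each satisfying a formula $\psi(z)$ about its $r$-ball.

Let $c(w)$ consist of the modal type of $w$ of depth $r$ over $P$, together with the set of types of depth $2r$ realized in $\mathcal M$. Let $st(x)$ be the last $r+1$ letters of $tr(x)$, or all of it if it is shorter. Let $\ell=2r+1$. Put $\mathbf u\approx\mathbf u'$ if the words are equal, or if both are longer than $\ell$ and have the same last $\ell$ letters.

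Every child has infinitely many copies. So, by a back-and-forth argument, the first $j$ levels under a node are determined up to elementary equivalence by its incoming agent (if any) and the depth-$j$ type of its last world. The $r$-ball around $x$ consists of $x$ and at most $r$ ancestors, with such truncated subtrees attached. It is therefore determined by $st(x)$.

Every tree has infinitely many copies, so a sentence of the second kind is equivalent in $\mathcal N$ to $\exists z\,\psi(z)$. Every $r$-ball also occurs around a node of depth at most $r$. So the truth of the sentence depends only on the realized types of depth $2r$, which every colour records.

If $y$ is below $x$, the union of their balls is determined in the same way by $st(x)$ and $tr(x,y)$. These data also determine $st(y)$. If $|tr(x,y)|>\ell$, or if the nodes lie in different trees, the two balls are disjoint and not adjacent. Their union is then determined by $st(x)$ and $st(y)$. Finally, keeping only the last $r+2\le\ell$ positions of a longer node gives a node with the same last world and state. This proves 1–4.

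*The MSO case.* Let $q$ bound the quantifier ranks. By *theory* we mean the MSO theory of rank $q$; there are finitely many. We use two known results.

- *Composition* [14, 16]. Disjoint union, and adding an edge between named nodes, respect equality of theories. If every summand of a disjoint union has infinitely many copies, the theory of the union depends only on the set of theories of the summands.
- *Janin and Walukiewicz* [13]. For every MSO sentence $\theta$ there is a $\mu$-calculus formula that holds at $(\mathcal M,w)$ iff $\theta$ holds in the $\omega$-expansion of $(\mathcal M,w)$. This is the rooted tree of all paths from $w$, with each step copied $\omega$ times.

For $b\in Ag\cup\{*\}$, let $T(w,b)$ be the $\omega$-expansion at $w$. In the introspective case, restrict it to the paths that alternate agents and do not start with $b$. Up to isomorphism, this is the subtree of any node with last world $w$ and incoming agent $b$, where roots count as having incoming agent $*$.

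Let $c(w)$ record the theories of all the $T(w,b)$, together with the set of theories of the $T(u,*)$ for $u\in W$. Each $T(w,b)$ is an MSO-definable part of the $\omega$-expansion. So the colours are definable in $\mathcal L^\forall_\mu$. Every colour also determines the theory of $\mathcal N$.

For each letter, fix a rooted tree with the theory that the letter prescribes. For a non-empty word $\mathbf u$, form $K(\mathbf u)$ by taking one such tree per letter and joining consecutive roots by an edge labelled with the later letter's agent. Name the first and last roots.

Put $\mathbf u\approx_0\mathbf u'$ if both words are empty, or if they have the same first letter and $K(\mathbf u)$ and $K(\mathbf u')$ have the same theory. Put $\mathbf u\approx\mathbf u'$ if both are empty, or if they have the same last letter and are $\approx_0$-related after it is deleted. By composition, both relations are congruences of finite index, and $\approx$ refines $\approx_0$. Let $st(x)$ be the $\approx$-class of $tr(x)$.

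Removing finitely many child subtrees from a node, or finitely many trees from $\mathcal N$, changes nothing up to isomorphism. So $(\mathcal N,x)$ has the theory of the disjoint union of $K(tr(x))$ and $\mathcal N$. If $y$ lies in another tree, $(\mathcal N,x,y)$ has the theory obtained by adding $K(tr(y))$ to this union. This gives 1 and 3.

For 2, let $y\neq x$ be below $x$ and write $tr(x)=\mathbf u\tau$, with $\tau$ a letter. The theory of $(\mathcal N,x,y)$ is that of a structure assembled from $\mathcal N$, $K(\tau)$, $K(tr(x,y))$ and, if $\mathbf u$ is non-empty, $K(\mathbf u)$. The piece $K(tr(x,y))$ is attached to the last root of $K(\mathbf u)$ if the path starts with a step to a sibling, and to $K(\tau)$ otherwise. Which case applies can be read from $\tau$ and the first letter of $tr(x,y)$. Correspondingly, $tr(y)$ is $\mathbf u\cdot tr(x,y)$ or $\mathbf u\tau\cdot tr(x,y)$. Composition now gives 2. The case $y=x$ follows from the description of $(\mathcal N,x)$. ∎

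*Proof of Theorem 5.2, from 2 to 3.* We define a programmed event model $\mathcal E$. Its events are the pairs $(\alpha,e)$ such that $\alpha$ is a state at which $\delta_e$ holds. The precondition of $(\alpha,e)$ is the colour determined by $\alpha$. The event is designated if $e\in E_0$ and $\alpha$ is the state of a root.

Call a word *admissible* if it meets two requirements. In the introspective case, consecutive letters have different agents. In the FO case, its length is at most $\ell$. For an agent $a$ and events $(\alpha,e)$ and $(\beta,f)$, define two languages.

- $L$ consists of the admissible words without $*$ whose class, according to Lemma A.5(2), leads from $\alpha$ to $\beta$ and makes $\rho^a_{ef}$ true.
- $L^+$ is empty unless, according to Lemma A.5(3), $\rho^a_{ef}$ holds between nodes of states $\alpha$ and $\beta$ in different trees. In that case it consists of the admissible words that have $*$ in the first letter and nowhere else, and whose class determines the state $\beta$.

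Combinations of states and classes that occur in no unravelling are left out. Both languages are regular, and they are finite in the FO case. Take regular expressions for them, without star in the FO case. Replace each letter $(b,\gamma)$ by $b;\gamma?$ and each letter $(*,\gamma)$ by $\gamma?$. Represent the empty word by $\top?$ and the empty language by $\bot?$. Let $Q_a$ and $Q_a^+$ assign the resulting programs to this pair of events. Then $\mathcal E$ is modal in the FO case and regular in the MSO case.

Fix $\mathcal M$, and map $U(\mathcal N)$ to $\mathcal M\otimes\mathcal E$ by

$$\iota(x,e)=\big(\lambda(x),(st(x),e)\big).$$

Call a successor $(y,f)$ of $s=(x,e)$ *plain* if $y$ lies in another tree than $x$, or if $y$ is below $x$ and $tr(x,y)$ is admissible.

*Every $a$-successor of a live world is $\simeq$-related to a plain one.* If $y$ is not below $x$, this is Lemma A.4. The only other non-plain case is the FO case with $|tr(x,y)|>\ell$. There we replace $y$ by its counterpart in another copy of the tree. This gives a $\simeq$-related world, which is a successor of $s$ by Lemma A.5(4).

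*The map $\iota$ sends the plain $a$-successors of $s$ onto the $a$-successors of $\iota(s)$.* Let $(y,f)$ be plain. If $y$ is below $x$, the path from $x$ to $y$ projects to a path in $\mathcal M$ that spells a word of $L$. If $y$ lies in another tree, the sequence $y$ gives a path in $\mathcal M$ that ends in $\lambda(y)$ and spells a word of $L^+$; in the FO case we first shorten $y$ by Lemma A.5(4). Either way, $\iota(y,f)$ is an $a$-successor of $\iota(s)$.

Conversely, let $(v,(\beta,f))$ be an $a$-successor of $\iota(s)$. Suppose it is given by a path from $\lambda(x)$ to $v$ that spells a word $\mathbf u\in L$. Since $\mathbf u$ is admissible, the path lifts to a path from $x$ to a node $y$ with $tr(x,y)=\mathbf u$. Here, in the introspective case, a first step by the incoming agent of $x$ is lifted to a sibling other than $x$. By Lemma A.5(2), $st(y)=\beta$ and $\rho^a_{ef}(x,y)$ holds.

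Suppose instead that the successor is given by a path to $v$ that spells a word of $L^+$. This path gives a node $y$ of state $\beta$, which we choose outside the tree of $x$. Then $\rho^a_{ef}(x,y)$ holds by Lemma A.5(3). In both cases $\delta_f(y)$ holds because $(\beta,f)$ is an event. So $(y,f)$ is a plain successor with the required image.

The two italicized claims show that

$$Z=\{(t,\iota(s)) : t\text{ is a world of }U(\mathcal M),\ s\text{ is a live world of }U(\mathcal N),\ t\simeq s\}$$

satisfies the back and forth conditions between $U(\mathcal M)$ and $\mathcal M\otimes\mathcal E$. It relates only worlds with the same origin, so it respects all atoms.

Finally, let $w\in W$ and let $x$ be a root with $\lambda(x)=w$. By Lemma A.3, the designated worlds of $U(\mathcal M)$ with origin $w$ correspond under $\simeq$ to the designated worlds of $U(\mathcal N)$ with origin $x$. The state of a root is determined by its colour, so $\iota$ maps the latter onto the designated worlds of $\mathcal M\otimes\mathcal E$ with origin $w$. Hence $U$ and $\mathcal E$ are equivalent. ∎

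## References

[1] A. Baltag, L. S. Moss and S. Solecki. Logics for epistemic actions: completeness, decidability, expressivity. arXiv:2203.06744, 2022.

[2] G. Belardinelli and S. Zhang. Belief contraction in dynamic epistemic logic. *AiML 2026*. arXiv:2606.31861.

[3] J. van Benthem. Program constructions that are safe for bisimulation. *Studia Logica* 60, 1998.

[4] J. van Benthem, J. van Eijck and B. Kooi. Logics of communication and change. *Information and Computation* 204, 2006.

[5] J. van Benthem, J. Gerbrandy, T. Hoshi and E. Pacuit. Merging frameworks for interaction. *Journal of Philosophical Logic* 38, 2009.

[6] M. Bojańczyk. Transducers with origin information. *ICALP 2014*. arXiv:1309.6124.

[7] T. Colcombet and C. Löding. On the expressiveness of deterministic transducers over infinite trees. *STACS 2004*.

[8] Y. Ding, W. H. Holliday and C. Zhang. When do introspection axioms matter for multi-agent epistemic reasoning? *TARK 2019*. arXiv:1907.09101.

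[9] A. Fuhrmann. Reflective modalities and theory change. *Synthese* 81, 1989.

[10] H. Gaifman. On local and non-local properties. *Logic Colloquium '81*, North-Holland, 1982.

[11] P. Girard, J. Seligman and F. Liu. General dynamic dynamic logic. *Advances in Modal Logic* 9, 2012.

[12] M. Hollenberg. *Logic and Bisimulation*. PhD thesis, Utrecht University, 1998.

[13] D. Janin and I. Walukiewicz. On the expressive completeness of the propositional mu-calculus with respect to monadic second order logic. *CONCUR 1996*.

[14] J. A. Makowsky. Algorithmic uses of the Feferman–Vaught theorem. *Annals of Pure and Applied Logic* 126, 2004.

[15] M. Otto. Modal and guarded characterisation theorems over finite transition systems. *Annals of Pure and Applied Logic* 130, 2004.

[16] S. Shelah. The monadic theory of order. *Annals of Mathematics* 102, 1975.

[17] M. Thielscher and T. C. Son. A study of belief revision postulates in multi-agent systems. *KR 2026*. arXiv:2605.02249.
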